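\documentclass[11pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}

\newcommand{\down}[2]{\lfloor #2\rfloor_{#1}}
\newcommand{\tgt}{\gamma_{*}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\eqd}{\overset{d}{=}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mech}{\mathcal{M}}
\newcommand{\Ideal}{\ensuremath{\mathsf{Ideal}}}
\newcommand{\Secure}{\ensuremath{\mathsf{Secure}}}
\newcommand{\Finish}{\ensuremath{\mathsf{Finish}}}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Geo}{Geo}

\title[A Short Proof for Secure Noisy Top-$k$ with Gap]{A Short Correctness Proof for Floating-Point Secure Noisy Top-$k$ with Gap}
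\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{differential privacy, exact sampling, noisy top-$k$ with gap}

\begin{document}

\begin{abstract}
Noisy Top-$k$ with Gap privately selects $k$ queries and estimates the margins between them. Ding et al.\ implemented it without floating point, using a loop that refines the noise until ties disappear. They proved that the implementation has exactly the output distribution of the ideal mechanism with rounded gaps, by matching the history of the loop with successive roundings of exponential noise. We derive the same theorem from one symmetry lemma, which shows that a round of the loop has no effect on the output distribution. The distribution of the refined noise is never computed. The proof also shows that the loop can be replaced by a single shuffle.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Guarantees of differential privacy \cite{dp} are usually proved for algorithms that compute with real numbers. Mironov \cite{mironov} showed that they can fail completely when the same algorithms run in floating point. One remedy is to write a program that uses only exact discrete operations and to prove that its output is distributed like a rounded output of the ideal algorithm.

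Ding et al.\ \cite{secure} did this for Noisy Top-$k$ with Gap \cite{freegap,freegapj}, a selection mechanism that adds exponential noise to $n$ query answers and reports the $k$ leaders, each with its lead over the next query. Their program starts with geometric noise on a grid. As long as there are ties near the top, it appends a random digit to every noisy answer. It then uses a random permutation to decide how the gaps are rounded. Their main theorem says that this program is equivalent to the rounded ideal mechanism, and hence is $\epsilon$-differentially private.

Most of their proof is spent on the appended digits. It computes the law of a geometric variable modulo an integer and the conditional law of a finer rounding of an exponential variable given a coarser one. An induction then matches the joint law of the noisy answers, at all resolutions, with that in an intermediate algorithm.

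We show that these steps can be dropped. The output depends on the noise below the grid only through the \emph{order} of its $n$ coordinates, and independent samples from any one continuous distribution are in uniformly random order. A random digit followed by continuous noise is again continuous noise. So appending a digit changes nothing, whatever its distribution.

Our contributions are the following.
\begin{enumerate}
\item We prove the main theorem of \cite{secure}, for the unmodified algorithm and all its parameters, from one elementary lemma (Theorem~\ref{thm:main}).
\item The first step of the proof yields an exact implementation with no refinement loop. It uses $n$ geometric samples and one shuffle (Corollary~\ref{cor:noloop}).
\end{enumerate}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:background} fixes the background. The algorithms appear in Section~\ref{sec:alg}, the proof in Section~\ref{sec:proofs}, and closing remarks in Section~\ref{sec:conclusion}.

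\section{Related Work}\label{sec:related}

Responses to Mironov's attack include the exact discrete samplers of Canonne et al.\ \cite{cks}, Ilvento's implementation of the exponential mechanism \cite{ilvento}, and the interval refining method of Haney et al.\ \cite{haney}. Generating the digits of a continuous sample on demand is an old technique; see Karney \cite{karney} for its history and de Medeiros et al.\ \cite{eris} for formally verified samplers. The independence of the binary digits of an exponential variable is classical \cite{marsaglia}. Such a factorization could shorten the calculations in \cite{secure}, but one would still be identifying the digits of the program with those of an exponential variable. Our proof makes no such identification.

The closest work is \cite{secure} itself. The algorithm and the theorem are due to its authors, and so are the two ingredients of our Lemma~\ref{lem:key}. They observe that a uniform permutation simulates the correction in a rounded difference. For Noisy Max without gaps they also observe, following \cite{pf}, that i.i.d.\ remainders break ties uniformly. We let one permutation do both jobs, and we apply the resulting statement to noise that is not exponential. This is what removes the analysis of the digits. A journal version of \cite{secure} has appeared \cite{securej}. We have seen only its front matter and abstract, and our numbering and comparisons refer to the preprint.

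The link between carries and the order of fractional parts is much older. It underlies Stanley's dissection of the cube \cite{stanley}; see also Borodin et al.\ \cite{bdf}.

\section{Background}\label{sec:background}

\subsection{Differential Privacy}

Write $D\sim D'$ if the two datasets differ by one person's data. A real-valued query $q$ has \emph{sensitivity $1$} if $|q(D)-q(D')|\le1$ whenever $D\sim D'$.

\begin{defi}[\cite{dp}]
An algorithm $\mech$ is \emph{$\epsilon$-differentially private} if $P(\mech(D)\in S)\le e^{\epsilon}P(\mech(D')\in S)$ for every $D\sim D'$ and every measurable $S$.
\end{defi}

Applying a fixed function to the output (post-processing) preserves this property.

\subsection{Distributions}

Throughout, $\lambda=\epsilon/(2k)$. The distribution $\Exp(2k/\epsilon)$ has density $\lambda e^{-\lambda x}$ on $[0,\infty)$, and $\Geo(p)$ gives mass $p(1-p)^m$ to each integer $m\ge0$. If $X\sim\Exp(2k/\epsilon)$ and $\gamma>0$, then
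\begin{equation}\label{eq:split}
P(m\gamma\le X<m\gamma+u)=e^{-\lambda\gamma m}\,(1-e^{-\lambda u})
\qquad(m=0,1,\dots;\ 0\le u\le\gamma).
\end{equation}
The right side is a function of $m$ times a function of $u$. Hence $X=\gamma Y+U$, where $Y\sim\Geo(1-e^{-\lambda\gamma})$ and $U\in[0,\gamma)$ are independent and $U$ is continuous. Here \emph{continuous} means that no single value has positive probability. We write $\eqd$ for equality in distribution.

\section{Algorithms}\label{sec:alg}

\subsection{Notation and Setup}

The setting is that of \cite{secure}. Fix integers $k\ge1$, $n\ge k+2$ and $M\ge2$, a rational $\epsilon>0$, and a target resolution $\tgt$ whose reciprocal is a positive integer. (The secure algorithm inspects $k+2$ answers. Rationality is needed only for exact sampling.) Put $\gamma_t=\tgt/M^t$ for $t\ge0$, and $\down{\gamma}{x}=\gamma\lfloor x/\gamma\rfloor$. Every multiple of $\tgt$ is a multiple of $\gamma_t$, so
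\begin{equation}\label{eq:nest}
\down{\tgt}{\down{\gamma_t}{x}}=\down{\tgt}{x}.
\end{equation}

The input $q=(q_1,\dots,q_n)$ lists the answers to sensitivity $1$ queries, rounded down to multiples of $\tgt$. This rounding preserves sensitivity $1$, since $x\le y+1$ implies $\down{\tgt}{x}\le\down{\tgt}{y+1}=\down{\tgt}{y}+1$.

\subsection{The Noisy Top-$k$ with Gap Algorithm}\label{sec:ideal}

The starting point of \cite{secure} is the following published result. It plays no part in the equivalence proof. It is quoted in \cite{secure}, and for completeness we prove it in the appendix.

\begin{thm}[\cite{freegapj}]\label{thm:ideal}
Let $q_1,\dots,q_n$ be answers to sensitivity $1$ queries, where $n>k$. Let $z_i=q_i+X_i$ with $X_1,\dots,X_n$ i.i.d.\ $\Exp(2k/\epsilon)$, and order the indices so that $z_{j_1}>\dots>z_{j_n}$. Releasing $(j_i,\,z_{j_i}-z_{j_{i+1}})$ for $i=1,\dots,k$ is $\epsilon$-differentially private.
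\end{thm}

For any $z\in\R^n$ with distinct coordinates $z_{j_1}>\dots>z_{j_n}$, define
\[
G(z)=\bigl(j_i,\ \down{\tgt}{z_{j_i}-z_{j_{i+1}}}\bigr)_{i=1}^{k}.
\]
The rounded ideal mechanism \cite[Algorithm~2]{secure} is $\Ideal(q)=G(q+X)$, with $X$ as in Theorem~\ref{thm:ideal}. It is $\epsilon$-differentially private by post-processing.

The main theorem of \cite{secure} is phrased in terms of an intermediate algorithm, their Algorithm~3. That algorithm computes $z=q+X$ and the gaps as \Ideal{} does. It reads the indices from the values $\down{\gamma_t}{z_i}$, using the first $t$ at which the $k+2$ largest of them are distinct. Such a $t$ exists almost surely, because the $z_i$ are distinct and $\gamma_t\to0$. Since $\down{\gamma}{x}>\down{\gamma}{y}$ implies $x>y$, its output is again $G(q+X)$. We therefore need not distinguish it from \Ideal.

\subsection{The Secure Implementation}

Algorithm~\ref{alg:secure} restates \cite[Algorithm~4]{secure}. All random draws are independent. Geometric variables with these parameters can be sampled exactly from fair bits \cite{cks}, as can uniform permutations.

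\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{$\Secure(q)$, from \cite{secure}}\label{alg:secure}
$t\gets0$\;
\For{$i=1,\dots,n$}{
  $Y\gets\Geo(1-e^{-\lambda\gamma_0})$,\quad $a_i\gets q_i+\gamma_0Y$\;
}
\While{the $k+2$ largest entries of $a$ are not all distinct}{
  $t\gets t+1$\;
  \For{$i=1,\dots,n$}{
    $Y\gets\Geo(1-e^{-\lambda\gamma_t})$,\quad $B_i\gets Y\bmod M$,\quad $a_i\gets a_i+\gamma_tB_i$\;
  }
}
$j_1,\dots,j_{k+1}\gets$ indices of the $k+1$ largest entries of $a$, largest first\label{line:first}\;
$x_1,\dots,x_{k+1}\gets$ a uniform permutation of $1,\dots,k+1$\;
\Return $\bigl(j_i,\ \down{\tgt}{a_{j_i}-a_{j_{i+1}}-\gamma_t\ind{x_i<x_{i+1}}}\bigr)_{i=1}^k$\label{line:last}\;
\end{algorithm}

\subsection{A Final Stage That Allows Ties}\label{sec:finish}

We want to be able to stop the loop early. Algorithm~\ref{alg:finish} extends the final stage of \Secure{} to vectors with ties, by letting the permutation that corrects the gaps also break the ties.

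\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{$\Finish(a,\gamma)$, for $a\in\gamma\Z^n$}\label{alg:finish}
$\pi\gets$ a uniform permutation of $1,\dots,n$\;
$j_1,\dots,j_n\gets$ the indices $j$ in decreasing lexicographic order of $(a_j,\pi(j))$\;
\Return $\bigl(j_i,\ \down{\tgt}{a_{j_i}-a_{j_{i+1}}-\gamma\ind{\pi(j_i)<\pi(j_{i+1})}}\bigr)_{i=1}^k$\;
\end{algorithm}

If the $k+2$ largest entries of $a$ are distinct, then $j_1,\dots,j_{k+1}$ do not depend on $\pi$, so $\pi(j_1),\dots,\pi(j_{k+1})$ are in uniformly random relative order. Thus Lines~\ref{line:first}--\ref{line:last} of \Secure{} have the same output distribution as $\Finish(a,\gamma_t)$, and from now on we regard them as that call.

\section{Proofs}\label{sec:proofs}

\begin{defi}
Two algorithms are \emph{equivalent} if their outputs have the same distribution on every input.
\end{defi}

\begin{thm}[Ding et al.\ \cite{secure}]\label{thm:main}
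\Secure{} halts with probability $1$ and is equivalent to \Ideal. In particular, it is $\epsilon$-differentially private.
\end{thm}

We need one lemma. Its point is that the right side does not involve the distribution of $U$.

\begin{lem}\label{lem:key}
Let $\gamma=\gamma_t$ for some $t\ge0$, and let $a\in\gamma\Z^n$. If $U_1,\dots,U_n$ are i.i.d.\ with any continuous distribution on $[0,\gamma)$, then
\[
G(a+U)\eqd\Finish(a,\gamma).
\]
\end{lem}

\begin{proof}
The $U_i$ are almost surely distinct. Let $\pi(i)$ be the rank of $U_i$, counted from the smallest. By symmetry $\pi$ is a uniform permutation, so we may run \Finish{} with it. Put $z=a+U$. Unequal entries of $a$ differ by at least $\gamma$, while $|U_i-U_j|<\gamma$. Hence sorting by $z_j$ is the same as sorting by $(a_j,\pi(j))$, and both sides select the same indices. Moreover,
\[
\down{\gamma}{z_i-z_j}=a_i-a_j+\down{\gamma}{U_i-U_j}=a_i-a_j-\gamma\ind{\pi(i)<\pi(j)}.
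\]
Rounding down to a multiple of $\tgt$ and using \eqref{eq:nest} shows that the gaps agree too.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\mech_N$ be \Secure{} with its loop cut off after at most $N$ rounds. It returns $\Finish(a,\gamma_t)$ whether or not ties remain.

\smallskip
\emph{Step 1: $\mech_0$ is equivalent to \Ideal.}
Write $X_i=\gamma_0Y_i+U_i$ as in \eqref{eq:split}. Since $U$ is independent of $Y$, we may apply the lemma conditionally on $Y$ to get
\[
\Ideal(q)=G(q+\gamma_0Y+U)\eqd\Finish(q+\gamma_0Y,\gamma_0)\eqd\mech_0(q).
\]

\smallskip
\emph{Step 2: $\mech_{N+1}$ is equivalent to $\mech_N$.}
The two algorithms act identically unless $\mech_{N+1}$ enters round $N+1$. Condition on its doing so from a given $a\in\gamma_N\Z^n$. The digits $B_1,\dots,B_n$ of that round are i.i.d.\ in $\{0,\dots,M-1\}$. Independently of them, take $U_1,\dots,U_n$ i.i.d.\ uniform on $[0,\gamma_{N+1})$. Then
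\[
\Finish(a+\gamma_{N+1}B,\ \gamma_{N+1})\ \eqd\ G(a+\gamma_{N+1}B+U)\ \eqd\ \Finish(a,\gamma_N).
\]
The first equality is the lemma applied conditionally on $B$. The second is the lemma applied to the variables $\gamma_{N+1}B_i+U_i$, which are i.i.d.\ and continuous on $[0,\gamma_N)$. The two ends of the display are the outputs of $\mech_{N+1}$ and $\mech_N$.

\smallskip
\emph{Step 3: removing the cutoff.}
By Steps 1 and 2, every $\mech_N$ is equivalent to \Ideal. Let $T\le\infty$ be the number of rounds that \Secure{} performs. It acts as $\mech_N$ does when $T\le N$, so for every set $S$ of outputs,
\[
|P(\Secure(q)\in S)-P(\Ideal(q)\in S)|\le P(T>N).
\]
It remains to see that $P(T>N)\to0$. Put $r=e^{-\lambda\tgt}$. Each geometric variable $Y$ in the loop satisfies $P(Y=m+1)\ge rP(Y=m)$ for $m\ge0$. Summing over $m\equiv b\pmod M$ and using $M\ge2$ gives $P(B_i\ne b)\ge rP(B_i=b)$. So a digit takes any given value with probability at most $1/(1+r)$, and the same bound holds for the probability that two fresh digits agree.

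Round $t$ adds amounts in $[0,\gamma_{t-1})$ to multiples of $\gamma_{t-1}$, so it never makes unequal entries equal. Two entries that are tied after $N$ rounds have therefore received equal digits in every round. A union bound over pairs gives
\[
P(T>N)\le\binom n2(1+r)^{-N}\longrightarrow0.
\]
This proves halting and equivalence. Privacy is inherited from \Ideal.
\end{proof}

Step 1 alone gives an implementation that never leaves the target grid.

\begin{cor}\label{cor:noloop}
Draw $Y_1,\dots,Y_n$ i.i.d.\ from $\Geo(1-e^{-\epsilon\tgt/(2k)})$ and return $\Finish(q+\tgt Y,\tgt)$. This algorithm is equivalent to \Ideal, and so is $\epsilon$-differentially private.
\end{cor}

\section{Conclusion}\label{sec:conclusion}

The correctness of secure Noisy Top-$k$ with Gap rests on one factorization of the exponential distribution, at the target resolution, and on symmetry below that resolution. We used the parameters of the refinement digits only to show that the loop ends. The theorem therefore remains true for any digits that are drawn i.i.d.\ from $\{0,\dots,M-1\}$ in each round, provided the loop ends almost surely. Uniform digits are an example, even though the noise they produce is no longer a rounded exponential variable. With the final stage \Finish, the loop can be omitted altogether.

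\begin{thebibliography}{99}

\bibitem{bdf} A.~Borodin, P.~Diaconis, and J.~Fulman. On adding a list of numbers (and other one-dependent determinantal processes). \emph{Bull. Amer. Math. Soc.}, 47, 2010. arXiv:0904.3740.

\bibitem{cks} C.~Canonne, G.~Kamath, and T.~Steinke. The discrete Gaussian for differential privacy. In \emph{NeurIPS}, 2020. arXiv:2004.00010.

\bibitem{eris} M.~de Medeiros, P.~Liu, K.~H. Li, A.~Aguirre, L.~Birkedal, and J.~Tassarotti. Verifying exact samplers for continuous distributions with a discrete program logic. arXiv:2605.13526, 2026.

\bibitem{secure} Z.~Ding, J.~Durrell, D.~Kifer, P.~Protivash, G.~Wang, Y.~Wang, Y.~Xiao, and D.~Zhang. A floating-point secure implementation of the Report Noisy Max with Gap mechanism. arXiv preprint, August 2023.

\bibitem{pf} Z.~Ding, D.~Kifer, S.~M. Saghaian N.~E., T.~Steinke, Y.~Wang, Y.~Xiao, and D.~Zhang. The permute-and-flip mechanism is identical to report-noisy-max with exponential noise. arXiv:2105.07260, 2021.

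\bibitem{freegapj} Z.~Ding, Y.~Wang, Y.~Xiao, G.~Wang, D.~Zhang, and D.~Kifer. Free gap estimates from the exponential mechanism, sparse vector, noisy max and related algorithms. \emph{The VLDB Journal}, 32, 2023. arXiv:2012.01592.

\bibitem{freegap} Z.~Ding, Y.~Wang, D.~Zhang, and D.~Kifer. Free gap information from the differentially private sparse vector and noisy max mechanisms. \emph{Proc. VLDB Endow.}, 13(3):293--306, 2019.

\bibitem{dp} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, pages 265--284, 2006.

\bibitem{haney} S.~Haney, D.~Desfontaines, L.~Hartman, R.~Shrestha, and M.~Hay. Precision-based attacks and interval refining: how to break, then fix, differential privacy on finite computers. arXiv:2207.13793, 2022.

\bibitem{ilvento} C.~Ilvento. Implementing the exponential mechanism with base-2 differential privacy. In \emph{CCS}, pages 717--742, 2020.

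\bibitem{karney} C.~F.~F. Karney. Sampling exactly from the normal distribution. \emph{ACM Trans. Math. Software}, 42(1), 2016. arXiv:1303.6257.

\bibitem{marsaglia} G.~Marsaglia. Random variables with independent binary digits. \emph{Ann. Math. Statist.}, 42(6):1922--1929, 1971.

\bibitem{mironov} I.~Mironov. On significance of the least significant bits for differential privacy. In \emph{CCS}, 2012.

\bibitem{stanley} R.~P. Stanley. Eulerian partitions of a unit hypercube. In M.~Aigner, editor, \emph{Higher Combinatorics}. Reidel, 1977.

\bibitem{securej} K.~Tong, Z.~Ding, J.~Durrell, D.~Kifer, P.~Protivash, G.~Wang, Y.~Wang, Y.~Xiao, and D.~Zhang. Avoiding floating-point side channels in the Report Noisy Max with Gap mechanism. \emph{Journal of Privacy and Confidentiality}, 15(3), 2025.

\end{thebibliography}

\appendix
\section{Privacy of the Ideal Mechanism}

The argument below shifts the noise while keeping the output fixed. This is the randomness alignment idea of \cite{freegap,freegapj}, written with densities, and we claim no novelty for it.

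\begin{proof}[Proof of Theorem~\ref{thm:ideal}]
Let $f$ and $F$ be the density and distribution function of $X_i$, as functions on $\R$. For all real $x$,
\begin{equation}\label{eq:shift}
f(x+s)\ge e^{-\lambda c}f(x)\qquad(0\le s\le c).
\end{equation}
Fix an output $(j_i,g_i)_{i=1}^k$ with distinct indices and positive gaps. Put $J=\{j_1,\dots,j_k\}$ and $s_i=g_i+\dots+g_k$. The variable $W_q=\max_{l\notin J}(q_l+X_l)$ is independent of $(X_j)_{j\in J}$ and has density
\[
h_q(w)=\sum_{l\notin J}f(w-q_l)\prod_{l'\notin J\cup\{l\}}F(w-q_{l'}).
\]
The output occurs exactly when $q_{j_i}+X_{j_i}=W_q+s_i$ for all $i$, and the map from $g$ to $s$ has determinant $1$. So the density of this output is
\[
p(q)=\mathbb{E}\prod_{i=1}^k f(W_q+s_i-q_{j_i})=\int h_q(w)\prod_{i=1}^k f(w+s_i-q_{j_i})\,dw.
\]
For $\delta\in[0,c]^n$, we have $p(q-\delta)\ge e^{-k\lambda c}p(q)$ in each of two cases.
\begin{itemize}
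\item[(i)] \emph{$\delta_j=c$ for all $j\in J$.} Since $W_q-c\le W_{q-\delta}\le W_q$, each argument of $f$ in the expectation increases by an amount in $[0,c]$. Apply \eqref{eq:shift} to the $k$ factors.
\item[(ii)] \emph{$\delta_j=0$ for some $j\in J$.} In the integral, one factor $f$ is unchanged and \eqref{eq:shift} applies to the other $k-1$. Also $h_{q-\delta}\ge e^{-\lambda c}h_q$, by \eqref{eq:shift} and the monotonicity of $F$.
\end{itemize}
Given any $\delta\in[0,2]^n$, set $c=\min_{j\in J}\delta_j$ and $\delta'_l=\min(\delta_l,c)$. Then $\delta'$ falls under (i) with bound $c$, and $\delta-\delta'$ falls under (ii) with bound $2-c$. Applying the two cases in turn gives $p(q-\delta)\ge e^{-2k\lambda}p(q)=e^{-\epsilon}p(q)$.

For $D\sim D'$, take $\delta_l=q_l(D)-q_l(D')+1\in[0,2]$. Adding the same constant to every answer does not change $p$, so $p(q(D'))=p(q(D)-\delta)\ge e^{-\epsilon}p(q(D))$. Integrating over any set of outputs completes the proof.
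\end{proof}

\end{document}
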